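# A Short Proof of the Minimum Width Theorems in $W^{1,p}$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum width for $W^{1,p}$ approximation of maps $[0,1]^n\to\mathbb R^m$ by leaky-ReLU-like networks was recently determined in two regimes. It equals $m$ if $n\ge2$, $m>3n/2$ and $p\le m-n$. For $m=2n-1$ with $n\ge3$, it is known for every finite $p$ and depends on the parity of $n$. We give a simpler proof of both theorems. The existing proof describes the self-intersections of a generic target and removes them by three separate constructions. Our density argument instead starts from a tiny cube on which the target is injective, and enlarges that cube by thinly supported diffeomorphisms of $\mathbb R^m$. This one argument replaces all three constructions and weakens $m>3n/2$ to $m\ge n+2$. We also replace the cobordism proof of the lower bound for odd $n$ by an application of the Borsuk–Ulam theorem.

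## 1 Introduction

Sobolev training and physics-informed networks use losses that involve the derivatives of a network as well as its values (Czarnecki et al., 2017; Raissi et al., 2019). This leads to a basic question: how narrow can a deep network be and still approximate every map $[0,1]^n\to\mathbb R^m$ in a Sobolev norm?

For the $L^p$ norm, the minimum width is $\max\{n,m,2\}$ for many activation functions (Cai, 2023; Kim et al., 2024; Shin et al., 2025). Stronger norms bring in topology. Hwang (2025a;b) reduced the uniform and $W^{1,\infty}$ problems to approximation by projections of embeddings, and Chu & Weinkove (2026) obtained further uniform lower bounds from immersions of projective spaces.

The $W^{1,p}$ norm with finite $p$ was treated by Anonymous (2026), whose Theorems 3.1 and 3.2 are the subject of this paper. We know of no other proof of them. Most of that proof concerns the upper bounds, where the self-intersection set of a generic map is first described and then removed. We show that these bounds need no global description of that set.

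### 1.1 Summary of results

We prove both theorems in full, including the endpoint exponents, and keep their original numbers. The first holds in a larger range than was known.

**Theorem 3.1 (Informal).** If $m\ge n+2$ and $p\le m-n$, the minimum width is $m$.

Theorem 3.2 gives the minimum width for $m=2n-1$ and every finite $p$. Table 1 compares the two proofs.

*Table 1: Ingredients of the proofs. All rows except the first concern $m=2n-1$.*

| Bound on the width | Anonymous (2026) | This paper |
|---|---|---|
| $\le m$ for $p\le m-n$ | Structure theory of generic maps, triangulations, spines, induction over simplices, normal connections; needs $m>3n/2$ | One shear and one local formula; needs $m\ge n+2$ |
| $\le 2n-1$ for $p\le n-1$ | Cross-caps, detours along double curves | Follows from the first row |
| $\le 2n$ for $p\le n$ | Escape strips for isolated double points | Follows from the first row |
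| $\ge 2n$ for $p>n-1$ | Linked spheres | The same argument |
| $\ge 2n+1$ for $p>n$, $n$ odd | A twisted vector bundle, a cobordism, mod 2 cohomology | Borsuk–Ulam theorem |
| $\le 2n$ for $n$ even | Quoted from Hwang (2025b) | Proved directly |

No result of Anonymous (2026) is assumed. Beyond textbook theorems, we quote only the published fact that networks approximate embeddings (Theorem C.1), which that paper also quotes.

**Relation to earlier work.** The reduction to geometry is due to Hwang (2025a;b), and its $W^{1,p}$ form to Anonymous (2026). From the latter we also take the use of capacity cutoffs and shears, and the linking argument. The closest antecedent of our main step is that paper's treatment of $m=2n$, a thin version of the classical finger move across a free boundary. To our knowledge, approximation by nonsingular maps in Sobolev norms goes back to Gromov & Eliashberg (1971). Shrinking a disk (Palais, 1960) and splitting a diffeomorphism into pieces of small support (Banyaga, 1997) are standard devices. Our main contribution is to combine them with the cutoffs, in Lemmas A.3 and A.4.

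The role of parity for double curves goes back to Whitney (1944). General criteria for lifting a map to an embedding, exactly or approximately, are given by Melikhov (2017) and Akhmetiev & Melikhov (2017). Lemmas B.2 and B.3 are direct proofs of the cases we need. Arguments of Borsuk–Ulam type were applied to minimum width, in other dimensions, by Hwang (2025b) and Chu & Weinkove (2026).

## 2 Problem setup

### 2.1 Notation

The input and output dimensions are $n$ and $m$, with $2\le n<m$. Throughout, $I=[0,1]^n$ and $1\le p<\infty$, and
$$\|f\|_{W^{1,p}}^p=\int_I\big(|f|^p+|Df|^p\big).$$
A smooth map on $I$ is the restriction of a smooth map on $\mathbb R^n$. It is *immersive* at $x$ if $Df(x)$ is injective. It is an *embedding* of $I$ if it is injective on $I$ and immersive at every point of $I$.

### 2.2 Networks and minimum width

Fix $\Sigma\subset C^1(\mathbb R)$. A network is a composition $A_L\circ S_{L-1}\circ\cdots\circ S_1\circ A_1$. The $A_i$ are affine, and $S_i$ applies to each coordinate a member of $\Sigma$, which may vary from neuron to neuron. The width is the largest dimension on which some $S_i$ acts. We write $w^{1,p}_{\min}(n,m)$ for the least $w$ such that networks of width at most $w$ and any depth are dense in $W^{1,p}(I;\mathbb R^m)$.

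### 2.3 Activation functions

We use the same activations as Anonymous (2026).

**Definition 2.1.** The set $\Sigma$ is *leaky-ReLU-like* if its members are non-decreasing and it contains a family $(\sigma_\beta)_{\beta>0}$ with
$$\lim_{t\to\infty}\sigma_\beta'(t)=1,\qquad \lim_{t\to-\infty}\sigma_\beta'(t)=\beta,\qquad \lim_{\beta\to1}\|\sigma_\beta'-1\|_\infty=0.$$

### 2.4 Reduction to a geometric problem

For $\ell\ge m$, let $\mathcal A^\ell$ be the set of maps $I\to\mathbb R^m$ formed by the first $m$ coordinates of an embedding $I\to\mathbb R^\ell$. These sets increase with $\ell$.

**Proposition 2.2.** *If $\Sigma$ is leaky-ReLU-like, then $w^{1,p}_{\min}(n,m)$ is the least $\ell\ge m$ for which $\mathcal A^\ell$ is dense in $W^{1,p}(I;\mathbb R^m)$.*

Appendix C contains the proof.

## 3 Main results

### 3.1 The case of $m\ge n+2$ and $1\le p\le m-n$

**Theorem 3.1.** *Let $n\ge2$, $m\ge n+2$ and $1\le p\le m-n$. Then embeddings are dense in $W^{1,p}(I;\mathbb R^m)$. Consequently, $w^{1,p}_{\min}(n,m)=m$ for every leaky-ReLU-like $\Sigma$.*

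The proof is in Appendix A. If $n\ge2$ and $m>3n/2$, then $m-n>1$, so this contains Theorem 3.1 of Anonymous (2026). It also covers $n+2\le m\le 3n/2$, where generic maps can have triple points.

### 3.2 The case of $m=2n-1$ and $1\le p<\infty$

**Theorem 3.2.** *For leaky-ReLU-like $\Sigma$ and $n\ge3$,*
$$
w^{1,p}_{\min}(n,2n-1)=
\begin{cases}
2n-1, & 1\le p\le n-1,\\
2n, & n-1<p\le n,\\
2n, & p>n,\ n\text{ even},\\
2n+1, & p>n,\ n\text{ odd}.
\end{cases}
$$

The proof is in Appendix B.

## 4 Proof sketches

### 4.1 The case of $m\ge n+2$ and $1\le p\le m-n$

Put $q=m-n$, and let $f$ be an immersion whose sheets cross transversally. Let $\theta$ be a diffeomorphism of the source that is close to the identity and supported in a small ball. The ball parametrizes one sheet of $f$, and $\theta$ slides this sheet along itself.

Extend the slide to a diffeomorphism $\Theta$ of $\mathbb R^m$ by cutting it off in the $q$ normal variables. Every other sheet sees this cutoff as a function of $q$ of its own coordinates. A cutoff at a point of $\mathbb R^q$ can have arbitrarily small $W^{1,q}$ norm, so
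$$\Theta\circ f\approx f\circ\theta\quad\text{in }W^{1,q}.$$

Now $\Theta$ takes embeddings to embeddings. Hence, if $f\circ\psi$ is a limit of embeddings, so is $f\circ\theta\circ\psi$. We start with $\psi(x)=\lambda x$, where $\lambda$ is so small that $f\circ\psi$ embeds $I$. Finitely many slides then turn $\psi$ into the identity on $I$.

Every $\Theta$ is built from the fixed map $f$. We therefore never have to follow the self-intersections or protect earlier steps. A preliminary shear makes the target immersive on $I$.

### 4.2 The case of $m=2n-1$ and $1\le p<\infty$

Theorem 3.1 in dimensions $2n-1$ and $2n$ gives the upper bounds for $p\le n$. Linked spheres exclude width $2n-1$ for $p>n-1$.

For $n=2k+1$, consider $(u,z)\mapsto(u^2,z,uz)$ on $S^1\times\mathbb C^k$. If a uniformly close map could be made injective by one extra coordinate, taking differences would give an odd map $S^{2n}\to\mathbb R^{2n}$ with no zero. The Borsuk–Ulam theorem forbids this.

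For even $n$, an orientation argument orders the two points of each double pair consistently. An explicit extra coordinate then separates them.

## 5 Conclusion

Both exponent thresholds in the upper bounds come from one fact: up to a small $W^{1,m-n}$ error, a local reparametrization of a generic immersion can be carried out by a diffeomorphism of the target. This shortens the proof and removes the restriction $m>3n/2$. The method does not cover $m=n+1$, and we do not claim that the range $p\le m-n$ is optimal for general $m$.

## AI use statement

This paper, including its proofs, was produced by an AI model.

## References

R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*. Academic Press, second edition, 2003.

P. M. Akhmetiev and S. A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520, 2017.

Anonymous. Minimum width for universal approximation in $W^{1,p}$ spaces. Submission to ICLR 2027, 2026.

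A. Banyaga. *The Structure of Classical Diffeomorphism Groups*. Kluwer, 1997.

Y. Cai. Achieve the minimum width of neural networks for universal approximation. In *ICLR*, 2023.

B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

W. M. Czarnecki, S. Osindero, M. Jaderberg, G. Swirszcz, and R. Pascanu. Sobolev training for neural networks. In *NeurIPS*, 2017.

M. L. Gromov and Ya. M. Eliashberg. Construction of nonsingular isoperimetric films. *Trudy Mat. Inst. Steklov*, 116, 1971.

V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.

A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. In *NeurIPS*, 2025a.

G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. In *NeurIPS*, 2025b.

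N. Kim, C. Min, and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. In *ICLR*, 2024.

S. A. Melikhov. Lifting generic maps to embeddings. The double point obstruction. arXiv:1711.03518, 2017.

R. S. Palais. Extending diffeomorphisms. *Proc. Amer. Math. Soc.*, 11:274–277, 1960.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 378:686–707, 2019.

J. Shin, N. Kim, G. Hwang, and S. Park. Minimum width for universal approximation using squashable activation functions. In *ICML*, 2025.

H. Whitney. The singularities of a smooth $n$-manifold in $(2n-1)$-space. *Ann. of Math.*, 45:247–293, 1944.

## A Proof of Theorem 3.1

Throughout this appendix, $q=m-n\ge2$.

### A.1 Standard reductions and general position

Smooth maps are dense in $W^{1,p}(I;\mathbb R^m)$ (Adams & Fournier, 2003, Theorem 3.22). We use two more standard facts.

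**Composition.** Let $g_j\to g$ in $W^{1,p}$ on a bounded domain, and let $F$ be smooth with bounded derivative. Then $F\circ g_j\to F\circ g$ in $W^{1,p}$. Indeed, $F$ is Lipschitz, and the derivatives differ by
$$DF(g_j)(Dg_j-Dg)+\big(DF(g_j)-DF(g)\big)Dg,$$
whose second term tends to zero by dominated convergence. By cutting off $F$, the same holds for any smooth $F$ if all values lie in one compact subset of its open domain.

**Parametric transversality** (Guillemin & Pollack, 1974, Chapter 2, §3). Let $Y$ be a manifold, possibly with boundary. Let $F:Y\times\mathbb R^k\to\mathbb R^d$ be smooth, with $F(y,\cdot)$ a submersion for every $y$. Then, for almost every $A\in\mathbb R^k$, zero is a regular value of $F(\cdot,A)$ and of its restriction to $\partial Y$. In particular, $F(\cdot,A)$ has no zero if $\dim Y<d$.

Divided differences treat double points and non-immersive points together. A *chord* is an element $c=(x,v,r)$ of
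$$X=\mathbb R^n\times S^{n-1}\times[0,\infty),$$
and its *endpoints* are $x\pm rv$. For a smooth map $f$ on $\mathbb R^n$, define the smooth map
$$
\delta f(c)=\frac12\int_{-1}^1Df(x+trv)\,v\,dt=
\begin{cases}
\dfrac{f(x+rv)-f(x-rv)}{2r}, & r\ne0,\\[1ex]
Df(x)v, & r=0.
\end{cases}
$$
Thus $f$ embeds $I$ exactly when $\delta f$ vanishes on no chord with both endpoints in $I$.

We call $f:\mathbb R^n\to\mathbb R^m$ *self-transverse* if $\operatorname{im}Df(x)+\operatorname{im}Df(y)=\mathbb R^m$ whenever $x\ne y$ and $f(x)=f(y)$. Put $P(x)=(x,|x|^2)$. The last coordinate of $P$ is needed only in Lemma B.3.

**Lemma A.1 (General position).** *Let $f_0:\mathbb R^n\to\mathbb R^m$ be smooth. For almost every $A\in\mathbb R^{m\times(n+1)}$, the map $f=f_0+AP$ is self-transverse, and zero is a regular value of $\delta f$ and of $\delta f|_{\partial X}$. Hence $M=(\delta f)^{-1}(0)$ is a manifold of dimension $2n-m$ with boundary*
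$$\partial M=\{(x,v,0):Df(x)v=0\}.$$
*A manifold of negative dimension is understood to be empty.*

*Proof.* We have $\delta f=\delta f_0+A\,\delta P$, and $\delta P(c)=(v,2\langle x,v\rangle)$ is never zero. So parametric transversality applies. Where $r>0$, the endpoints $y,y'$ are coordinates on $X$, and $\delta f=(f(y)-f(y'))/|y-y'|$. Regularity of the zeros in this region is exactly self-transversality. ∎

### A.2 The critical cutoff

**Lemma A.2.** *Let $K\subset\mathbb R^k$ be the image of a compact subset of a $(k-q)$-manifold under a smooth map. There are smooth $a_j:\mathbb R^k\to[0,1]$, equal to $1$ on $K$ and supported within distance $2^{-j}$ of $K$, such that $a_j\to0$ in $W^{1,q}(\mathbb R^k)$.*

*Proof.* If $K$ is empty, take $a_j=0$. Otherwise, for $r\le1$, the set $K$ is covered by $O(r^{q-k})$ balls of radius $r$. So its open $r$-neighborhood $K_r$ has volume $O(r^q)$.

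By mollifying an indicator function, choose a smooth $b_i:\mathbb R^k\to[0,1]$ that equals $1$ on $K_{2^{-i-1}}$, is supported in $K_{2^{-i}}$, and satisfies $|Db_i|=O(2^i)$. Then $\int|Db_i|^q=O(1)$, and the $Db_i$ vanish outside pairwise disjoint shells. The average $a_j=(b_j+\dots+b_{2j-1})/j$ therefore satisfies
$$\int|Da_j|^q=O(j^{1-q}),\qquad\int a_j^q=O(2^{-jq}).$$
Both tend to zero because $q\ge2$. ∎

### A.3 Sliding one sheet

**Lemma A.3.** *Let $f:\mathbb R^n\to\mathbb R^m$ be self-transverse and immersive at $x_0$. There is an open ball $U\ni x_0$ with the following property. If $\theta=\mathrm{id}+V$ with $V\in C_c^\infty(U;\mathbb R^n)$ and $\sup\|DV\|<1$, then there are compactly supported diffeomorphisms $\Theta_j$ of $\mathbb R^m$ such that*
$$\Theta_j\circ f\to f\circ\theta\quad\text{in }W^{1,q}_{\rm loc}(\mathbb R^n).$$

*Proof.* By the inverse function theorem, there are open balls $U\ni x_0$ in $\mathbb R^n$ and $B\ni0$ in $\mathbb R^q$, and a diffeomorphism $\kappa$ from $U\times B$ onto an open subset of $\mathbb R^m$, with $\kappa(x,0)=f(x)$.

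Take $a_j$ from Lemma A.2 for $K=\{0\}\subset\mathbb R^q$, with $j$ so large that $\operatorname{supp}a_j\subset B$. Define
$$\Theta_j\big(\kappa(x,w)\big)=\kappa\big(x+a_j(w)V(x),\,w\big),$$
and let $\Theta_j$ be the identity outside the image of $\kappa$. For $0\le t\le1$, the map $\mathrm{id}+tV$ is a diffeomorphism of $\mathbb R^n$ that fixes the complement of $U$, so it maps $U$ onto itself. Hence $\Theta_j$ is a diffeomorphism. It is the identity outside the compact set $\kappa(\operatorname{supp}V\times\operatorname{supp}a_j)$.

It suffices to prove convergence near each $y\in\mathbb R^n$. If $y\notin U$, then $f\circ\theta=f$ near $y$. There are three cases.

1. *$y\in U$.* Since $a_j(0)=1$, we have $\Theta_j\circ f=f\circ\theta$ on $U$.

2. *$y\notin U$ and $f(y)\notin f(\operatorname{supp}V)$.* The supports of the $\Theta_j$ shrink to $f(\operatorname{supp}V)$. So $\Theta_j\circ f=f$ on a fixed neighborhood of $y$ for all large $j$.

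3. *$y\notin U$ and $f(y)=f(x)$ for some $x\in\operatorname{supp}V$.* Write $\kappa^{-1}\circ f=(u,w)$ near $y$. In the chart $\kappa$, the image of $Df(x)$ is $\mathbb R^n\times\{0\}$. Since $x\ne y$, self-transversality says that $Dw(y)$ is onto. So $w$ forms $q$ of the coordinates of a chart at $y$, and Fubini's theorem gives $a_j\circ w\to0$ in $W^{1,q}$ near $y$. Therefore
$$\big(u+a_j(w)V(u),\,w\big)\to(u,w)\quad\text{in }W^{1,q}\text{ near }y,$$
with values in a fixed compact subset of $U\times B$. Composing with $\kappa$ gives $\Theta_j\circ f\to f$ near $y$. ∎

### A.4 Growing the cube

Let $\mathcal E$ be the closure of the embeddings in $W^{1,q}(I;\mathbb R^m)$.

**Lemma A.4.** *If $f:\mathbb R^n\to\mathbb R^m$ is self-transverse and immersive at every point of $I$, then $f|_I\in\mathcal E$.*

*Proof.* Call a diffeomorphism $\psi$ of $\mathbb R^n$ *good* if $f\circ\psi|_I\in\mathcal E$.

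If $\psi$ is good and $\theta$ is as in Lemma A.3, then $\theta\circ\psi$ is good. Indeed, composition with a fixed $\Theta_j$ preserves embeddings and is continuous on $W^{1,q}$, so $\Theta_j\circ f\circ\psi|_I\in\mathcal E$. These maps converge to $f\circ\theta\circ\psi|_I$, and $\mathcal E$ is closed.

Cover $I$ by balls $U_1,\dots,U_k$ from Lemma A.3, and choose $\rho_i\in C_c^\infty(U_i)$ with $\sum_i\rho_i=1$ on $I$. Set $V_i(x)=\rho_i(x)\,x$ and
$$\varphi_0=\mathrm{id},\qquad\varphi_i=\mathrm{id}+\varepsilon(V_1+\dots+V_i).$$
For small $\varepsilon>0$, these are diffeomorphisms, and
$$\theta_i:=\varphi_i\circ\varphi_{i-1}^{-1}=\mathrm{id}+\varepsilon\,V_i\circ\varphi_{i-1}^{-1}.$$
The last term has derivative $O(\varepsilon)$ and is supported within $O(\varepsilon)$ of $\operatorname{supp}V_i$. We can thus fix $\varepsilon$ so that Lemma A.3 applies to each $\theta_i$ in $U_i$. Then composing on the left with $\varphi=\varphi_k=\theta_k\circ\dots\circ\theta_1$ preserves goodness. Note that $\varphi(x)=(1+\varepsilon)x$ for $x\in I$.

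Since $f$ is immersive at $0$, it embeds a neighborhood of $0$. So $\psi(x)=(1+\varepsilon)^{-N}x$ is good for large $N$, and hence $\varphi^N\circ\psi$ is good. Because $tI\subset I$ for $0\le t\le1$, this map is the identity on $I$. ∎

### A.5 Completing the proof

*Proof of Theorem 3.1.* Smooth maps are dense in $W^{1,p}$, and convergence in $W^{1,q}(I)$ implies convergence in $W^{1,p}(I)$. It therefore suffices to show that every smooth $f_0:I\to\mathbb R^m$ lies in $\mathcal E$.

Write points of $\mathbb R^n$ as $(s,z)\in\mathbb R\times\mathbb R^{n-1}$, and put
$$I'=[2,3]\times[0,1]^{n-1},\qquad J=[0,3]\times[0,1]^{n-1}.$$
Extend $f_0$ smoothly to $\mathbb R^n$ so that $f_0(x)=(x,0)$ near $I'$. Take $f=f_0+AP$ from Lemma A.1, with $A$ so small that $f$ is immersive on $I'$.

Let $K\subset\mathbb R^{n-1}$ be the set of $z$-coordinates of the points of $J$ at which $f$ is not immersive. It is the projection of a compact subset of $\partial M$, and
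$$\dim\partial M=2n-m-1=(n-1)-q.$$
Take $a_j$ from Lemma A.2 for this $K$, and define the shear
$$T_j(s,z)=(s+2a_j(z),\,z).$$

Since $T_j$ is a diffeomorphism of $\mathbb R^n$, the map $f\circ T_j$ is self-transverse. It is also immersive at every $(s,z)\in I$. If $z\in K$, this holds because $T_j(s,z)\in I'$. If $z\notin K$, it holds by the definition of $K$, because $T_j(s,z)\in J$.

Lemma A.4 gives $f\circ T_j|_I\in\mathcal E$. Since $T_j\to\mathrm{id}$ in $W^{1,q}(I)$ with values in $J$, we get $f|_I\in\mathcal E$. Letting $A\to0$ gives $f_0\in\mathcal E$. The statement on width follows from Proposition 2.2. ∎

## B Proof of Theorem 3.2

In this appendix, $n\ge3$ and $m=2n-1$. We use Morrey's inequality: on a cube or sphere of dimension less than $p$, convergence in $W^{1,p}$ implies uniform convergence (Adams & Fournier, 2003, Theorem 4.12). We also use the Borsuk–Ulam theorem: every continuous odd map $S^d\to\mathbb R^d$ has a zero (Hatcher, 2002, Section 2.B).

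### B.1 The linking obstruction

This argument is that of Anonymous (2026, Section A.4).

**Lemma B.1.** *If $p>n-1$, embeddings are not dense in $W^{1,p}(I;\mathbb R^{2n-1})$.*

*Proof.* For $u=(u',u_n)$ and $v=(v',v_n)$ in $S^{n-1}$, define the following points of $\mathbb R^{n-1}\times\mathbb R\times\mathbb R^{n-1}$:
$$\alpha_1(u)=(u',u_n,0),\qquad\alpha_2(v)=(0,v_n+1,v'),\qquad\Gamma(u,v)=\alpha_1(u)-\alpha_2(v).$$
The map $\Gamma$ meets the middle axis only at the four points with $u'=v'=0$, where its middle coordinate is $1,-1,-1,-3$. Thus $\Gamma$ never vanishes, and $(0,1,0)$ has one preimage under $\Gamma/|\Gamma|$. That preimage is regular, since $(u',v')$ are local coordinates there. So $\Gamma/|\Gamma|$ has degree $\pm1$, and $\Gamma$ is not null-homotopic in $\mathbb R^{2n-1}\setminus\{0\}$.

Choose disjoint balls $B(c_1,3r)$ and $B(c_2,3r)$ in $I$, and a smooth $f$ with $f(c_i+tu)=\alpha_i(u)$ for $r\le t\le2r$. Suppose that embeddings $g_j$ converge to $f$ in $W^{1,p}$. Integration in polar coordinates gives radii $t_j\in[r,2r]$ such that $g_j(c_i+t_j\,\cdot)\to\alpha_i$ in $W^{1,p}(S^{n-1})$ for $i=1,2$. By Morrey's inequality, the convergence is uniform. For large $j$, the map
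$$(u,v)\mapsto g_j(c_1+tu)-g_j(c_2+tv)$$
with $t=t_j$ is therefore homotopic to $\Gamma$ in $\mathbb R^{2n-1}\setminus\{0\}$. Since $g_j$ is injective, decreasing $t$ to $0$ gives a null-homotopy in the same space. This is a contradiction. ∎

### B.2 The odd-dimensional obstruction

**Lemma B.2.** *Let $n=2k+1\ge3$. There is a smooth $f:I\to\mathbb R^{2n-1}$ with the following property. If $g$ is continuous and sufficiently close to $f$ in the uniform norm, then $(g,h)$ is not injective for any continuous $h:I\to\mathbb R$.*

*Proof.* View $S^1$ as the unit circle in $\mathbb C$. Since $S^1\times\mathbb R\cong\mathbb R^2\setminus\{0\}$, we may identify $S^1\times\mathbb C^k$ with an open subset of the interior of $I$. Likewise, we identify $G=S^1\times\mathbb C^{2k}$ with an open subset of $\mathbb R^{2n-1}$. Using a cutoff, choose a smooth $f$ with
$$f(u,z)=(u^2,z,uz)\in G\qquad\text{for }|z|\le1.$$

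Let $u\in S^1$, and let $\xi=(s,a,b)\in\mathbb R\times\mathbb C^k\times\mathbb C^k=\mathbb R^{2n-1}$ satisfy $|\xi|\le\rho$, where $\rho\le1/4$ is fixed below. The two points
$$x_\pm=\big(\pm ue^{\pm is},\ \pm a+\bar ub\big)$$
are distinct, and $(u,\xi)\mapsto(-u,-\xi)$ exchanges them. If $g(x_\pm)=(\zeta_\pm,y_\pm)$ lie in $G$, put
$$d_g(u,\xi)=\big(\operatorname{Im}(\zeta_+\bar\zeta_-),\ y_+-y_-\big)\in\mathbb R^{2n-1}.$$
This is an odd function of $(u,\xi)$. For $g=f$, we have $\zeta_+\bar\zeta_-=e^{4is}$ and
$$d_f(u,\xi)=(\sin4s,\ 2a,\ 2b\cos s+2iua\sin s)=(4s,2a,2b)+O(|\xi|^2),$$
uniformly in $u$. We can thus fix $\rho>0$ so that $g=f$ satisfies
$$\operatorname{Re}(\zeta_+\bar\zeta_-)>0\ \text{ for }|\xi|\le\rho,\qquad\langle d_g(u,\xi),\xi\rangle>0\ \text{ for }|\xi|=\rho.\tag{B.1}$$
By compactness, $d_g$ is defined and (B.1) holds for every continuous $g$ sufficiently close to $f$.

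Given such a $g$ and a continuous $h$, define for $0\le t\le1$
$$F(tu,\xi)=\Big(t\,d_g(u,\xi)+(1-t)\xi,\ \ t\big(h(x_+)-h(x_-)\big)\Big)\in\mathbb R^{2n}.$$
At $t=0$, this does not depend on $u$. So $F$ is a continuous odd map on the product of the closed unit disk and the ball $\{|\xi|\le\rho\}$. This product is a symmetric convex body in $\mathbb R^{2n+1}$, and the Borsuk–Ulam theorem gives a zero of $F$ on its boundary.

The second condition in (B.1) excludes $|\xi|=\rho$, so the zero has $t=1$. There, $d_g=0$ and $h(x_+)=h(x_-)$. By the first condition in (B.1), $d_g=0$ means $g(x_+)=g(x_-)$. Hence $(g,h)$ is not injective. ∎

### B.3 The even-dimensional case

Anonymous (2026) quotes the next statement from Hwang (2025b). We include a proof.

**Lemma B.3.** *Let $n\ge4$ be even, and let $f_0:\mathbb R^n\to\mathbb R^{2n-1}$ be smooth. For almost every $A$, the map $f=f_0+AP$ admits a smooth real function $h$ such that $(f,h)$ embeds $I$.*

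*Proof.* By Lemma A.1, $M=(\delta f)^{-1}(0)$ is a $1$-manifold. The reversal $\tau(x,v,r)=(x,-v,r)$ has no fixed point, and it preserves $M$ because $\delta f\circ\tau=-\delta f$. For $c\in M$, write $f(c)$ for the common value of $f$ at the endpoints of $c$.

*Step 1: for almost every $A$, if $c,c'\in M$ and $f(c)=f(c')$, then $c'\in\{c,\tau c\}$.* Up to reversal, a chord with endpoint $y$ has the form $c=(y+rv,v,r)$. For this chord,
$$\delta P(c)=(v,\ 2\langle y,v\rangle+2r).$$
Two such vectors with the same $y$ are linearly independent unless $(v',r')=\pm(v,r)$. Allowing $r,r'\in\mathbb R$, the remaining tuples $(y,v,r,v',r')$ form a $3n$-manifold. At each of them, the affine map $A\mapsto(\delta f(c),\delta f(c'))$ is onto $\mathbb R^{4n-2}$.

Since $3n<4n-2$, parametric transversality shows that, for almost every $A$, two chords of $M$ with a common endpoint agree up to reversal. Now let $f(c)=f(c')$. If $c$ and $c'$ had no common endpoint, a chord from an endpoint of $c$ to one of $c'$ would lie in $M$. It would agree with both up to reversal, which is impossible.

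*Step 2: there is a locally constant $\chi:M\to\{\pm1\}$ with $\chi\circ\tau=-\chi$.* Orient $M$ as the preimage of a regular value. Since $n$ is even, $\tau$ preserves the orientation of $X$. On the other hand, $\delta f\circ\tau=-\delta f$, and $-\mathrm{id}$ reverses the orientation of $\mathbb R^{2n-1}$. So $\tau$ reverses the orientation of $M$.

An orientation-reversing diffeomorphism of an interval or a circle has a fixed point. Hence $\tau$ exchanges the components of $M$ in pairs. Give the two members of each pair opposite signs.

*Step 3: the extra coordinate.* Let $M_I$ be the compact set of chords in $M$ with both endpoints in $I$. The continuous map $c=(x,v,r)\mapsto\chi(c)v$ is $\tau$-invariant. By Step 1 and compactness, on $M_I$ it is a continuous function of $f(c)$. The Weierstrass theorem gives a polynomial map $Q:\mathbb R^{2n-1}\to\mathbb R^n$ with $|Q(f(c))-\chi(c)v|<1$ on $M_I$. Set
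$$h(x)=\langle Q(f(x)),x\rangle.$$
For $c\in M_I$, we get $\delta h(c)=\langle Q(f(c)),v\rangle\ne0$. When $r=0$, this identity uses $Df(x)v=0$. Thus $(\delta f,\delta h)$ vanishes on no chord with both endpoints in $I$, so $(f,h)$ embeds $I$. ∎

### B.4 Assembling the cases

*Proof of Theorem 3.2.* By Proposition 2.2, we must decide when $\mathcal A^\ell$ is dense. To prove density, it suffices to approximate a smooth target, padded with zeros, by embeddings into $\mathbb R^\ell$.

- $\mathcal A^{2n-1}$ is dense for $p\le n-1$ by Theorem 3.1. It is not dense for $p>n-1$ by Lemma B.1.
- $\mathcal A^{2n}$ is dense for $p\le n$ by Theorem 3.1 with output dimension $2n$. For even $n$, it is dense for every $p$, by Lemma B.3 with $A\to0$. For odd $n$ and $p>n$, it is not dense, by Lemma B.2 and Morrey's inequality.
- $\mathcal A^{2n+1}$ is dense for every $p$. Indeed, Lemma A.1 with output dimension $2n+1$ gives $M=\varnothing$, so $f_0+AP$ embeds $I$ for almost every $A$.

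These statements give the four cases. ∎

## C Transfer between embeddings and networks

We quote the following published results.

**Theorem C.1.** *Let $\ell>n$, and let $\Sigma$ be leaky-ReLU-like.*

1. (Palais, 1960; Hwang, 2025b, Lemma 4.2.) *Every embedding $e:I\to\mathbb R^\ell$ has the form $e(x)=\Phi(x,0)$ for a smooth diffeomorphism $\Phi$ of $\mathbb R^\ell$.*
2. (Hwang, 2025b, Theorem 4.1.) *Every smooth diffeomorphism of $\mathbb R^\ell$ is a limit, in $C^1$ on compact sets, of networks of width $\ell$.*

Hwang states the two tail conditions for $\sigma_\beta(t)/t$ instead of $\sigma_\beta'(t)$. They follow from Definition 2.1 by l'Hôpital's rule.

*Proof of Proposition 2.2.* Let $\ell\ge m$. By Theorem C.1, every member of $\mathcal A^\ell$ is a $C^1(I)$ limit of networks of width $\ell$, since the inclusion and the projection can be absorbed into the outer affine maps.

Conversely, take a network of width at most $\ell$. Pad its weights and biases with zeros so that every layer acts on $\mathbb R^\ell$. The network is then the first $m$ coordinates of the padded network evaluated at $(x,0)$. Add $t\,\mathrm{Id}$ to each weight matrix. Replace each activation $\sigma$ by $s\mapsto(\eta_t*\sigma)(s)+ts$, where $\eta_t\ge0$ is a standard mollifier.

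For small $t>0$, every layer is now a smooth diffeomorphism, so we obtain a member of $\mathcal A^\ell$. It converges to the original network in $C^1(I)$ as $t\to0$. Thus $\mathcal A^\ell$ and the networks of width at most $\ell$ have the same closure in $W^{1,p}$.

Finally, a network $N$ of width less than $m$ has its image in an affine hyperplane. (If it has no hidden layer, this holds because $n<m$.) So $\langle a,N\rangle+b=0$ for some unit vector $(a,b)\in\mathbb R^{m+1}$. By compactness of the unit sphere, every $L^p$ limit of such networks satisfies a relation of the same kind. The map $x\mapsto(x_1,x_1^2,\dots,x_1^m)$ satisfies none, so no width less than $m$ suffices. ∎
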